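# Reconstructing trajectories from ordered sketches with unknown disks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The ordered sketch of a trajectory lists the indices of $D$ random disks in the order in which the trajectory crosses their boundaries. We ask what one such list reveals to someone who does not know where the disks are. For polygonal trajectories with edges shorter than the disk diameter, counting indices recovers the shape with error $O(\sqrt{\log D/D})$. We show that if the edges are also short relative to the turns at their ends, a polynomial-time algorithm achieves error $O(\log D/D)$. At polynomially small failure probability this is optimal *even for an algorithm that is given the disks*. For two-edge trajectories shorter than the disk diameter, our condition on the turns is the exact threshold: beyond it the error is $\Omega(D^{-1/2})$. Reconstruction is up to isometry. The bounds are asymptotic in $D$, with non-explicit constants that depend on the map area, the number of edges, and the margin by which the conditions hold.

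**Keywords:** trajectory sketches, location privacy, binary proximity sensors, rigidity

## 1 INTRODUCTION

Astefanoaei, Cesaretti, Katsikouli, Goswami and Sarkar [1] summarize a trajectory by scattering $D$ disks of radius $r$ on a map and recording the index of a disk whenever the trajectory enters or leaves it. These *ordered sketches* are compared as strings, so the party that stores and searches them never needs the disks. It is tempting to keep the centers secret and treat the sketch as an anonymized record. How much would this hide?

With known centers, a trajectory can be located to within roughly $1/D$ [10]. With secret centers, its location is lost, but its shape can be estimated by counting. For example, the length of the sketch measures the length of the trajectory. Such counts have relative fluctuations of order $D^{-1/2}$, so one might expect secrecy to cost a square root in accuracy.

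**Our contributions.** We show that for trajectories that turn enough, secrecy costs only a constant factor in the accuracy of the shape. Define the *reach* of a corner with interior angle $\varphi$ to be $2r$ if $\varphi\le\pi/2$, and $2r\sin\varphi$ otherwise. The endpoints of the trajectory have reach $0$. Consider polygonal trajectories with a fixed number $m\ge2$ of edges, all shorter than $2r$, and no two consecutive edges collinear.

- If every edge is shorter than the sum of the reaches of its ends, one sketch determines the shape to within $O(\log D/D)$, in polynomial time (Theorem 6.1).
- At polynomially small failure probability, knowing the disks does not improve this rate (Theorem 7.1).
- For two edges of total length below $2r$, the condition is the exact threshold. If an edge is longer than the reach of the corner, the error is $\Omega(D^{-1/2})$ (Theorem 7.2), which counting attains up to a factor $\sqrt{\log D}$ (Theorem 4.1).
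- With an edge longer than $2r$, reconstruction can be impossible (Observation 7.3).

Any fixed trajectory with at least two edges, and no two consecutive edges collinear, meets our conditions once $r$ is large enough.

The gain comes from circles that cross the trajectory three times. A center has two unknown coordinates, so three crossings satisfy an exact equation that does not involve the center. The positions of the crossings are unknown too, and only their order is observed. Our main geometric result is that near a corner no infinitesimal change of the angle and the positions preserves all these equations. A linear program then squares the error of the counting estimate.

Sections 2 and 3 give related work and definitions. Section 4 analyzes counting, Section 5 proves the rigidity of a corner, and Section 6 gives the decoder. Section 7 contains the lower bounds.

## 2 RELATED WORKS

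The sketches of [1] were designed for hashing and similarity search, following the grid-based scheme of Driemel and Silvestri [5]. That paper does not study inversion, and makes no claim about secret disks. Reconstruction from the information visible to a database server has been studied for range queries by Kellaris et al. [7].

An ordered sketch is also the event log of a network of binary proximity sensors, without time stamps. For sensors at *known* locations, Shrivastava et al. [10] showed that the achievable resolution has order $1/(\lambda r)$, where $\lambda$ is the sensor density. Phillips and Tang [9] recover polygonal curves from their distances to known landmarks.

For unknown locations, Curto and Itskov [2] recover geometry from the overlaps of neural place fields. The closest quantitative results we know concern random geometric graphs [3, 4]. Dani et al. [3] invert the area of a lune to estimate distances. For $n$ points and large radius, their error is $O(\sqrt{\log n/n})$ after scaling to the unit square. Section 4 adapts their idea. Ellenberg and Jain [6] obtain an error nearly linear in the spacing for points on a line, given all triplet comparisons of distances. A sketch supplies no such comparisons.

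Our three crossing positions form a planar 3-web. Eliminating an unknown function by differentiation, as we do in Section 5, is Abel's method in web geometry [8]. Linearizing once at a preliminary estimate is the one-step method of statistics [12].

We know of no earlier result that attains the known-location rate for a trajectory when the locations are unknown.

## 3 PROBLEM DESCRIPTION AND BACKGROUND

We take $r=1$. The centers of the $D$ disks are independent and uniform in a fixed map of area $A$. A trajectory $T$ is the polygonal curve through vertices $v_0,\dots,v_m$, parametrized by arclength on $[0,L]$. It lies at distance more than $2$ from the complement of the map. The vertices $v_1,\dots,v_{m-1}$ are its *corners*.

| Symbol | Description |
|---|---|
| $\lambda=D/A$ | density of disks |
| $\varepsilon=\log D/D$, $\ \delta=\sqrt\varepsilon$ | fine and coarse accuracy |
| $\ell_i$ | length of the edge $v_{i-1}v_i$ |
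| $\varphi_i\in(0,\pi)$ | interior angle at $v_i$ |
| $R(\varphi)$ | $2$ if $\varphi\le\pi/2$, otherwise $2\sin\varphi$ |
| $R_i$ | reach $R(\varphi_i)$, with $R_0=R_m=0$ |

*Table 1: Notation.*

**Definition 3.1 (Ordered sketch [1]).** $OS(T)$ is the sequence of indices of the circles crossed by $T$, in the order of crossing.

Crossings are recorded along the whole curve, not only at sampled points. An entry of the sequence is a *letter*. Its *rank* is its place in the sequence, and its *position* is the arclength at which the crossing occurs. A *decoder* receives $OS(T)$, $D$ and $A$. It sees no centers and no positions.

**Definition 3.2 (Shape error).** $F^*(T,T')$ is the discrete Fréchet distance between $T$ and $gT'$, minimized over isometries $g$ of the plane.

**Definition 3.3 (Regular and covered trajectories).** Let $\gamma>0$. A trajectory is *$\gamma$-regular* if $\gamma\le\ell_i\le2-\gamma$ for all edges and $\gamma\le\varphi_i\le\pi-\gamma$ for all corners. It is *$\gamma$-covered* if also $\ell_i\le R_{i-1}+R_i-\gamma$ for all edges.

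### 3.1 Preliminaries: constants and concentration

*With high probability* (w.h.p.) means with probability at least $1-D^{-\nu}$ for all large $D$, where $\nu\ge1$ is any constant chosen in advance. Constants in upper bounds, and the decoder, may depend on $m,\gamma,\nu,A$, but not otherwise on $T$.

Besides the scalar Chernoff and Hoeffding bounds, we use the following consequence of [11, Theorem 1.1].

**Theorem 3.4 (Matrix Chernoff bound).** *Let $X_1,\dots,X_n$ be independent positive semidefinite $d\times d$ matrices of norm at most $B$, with $\sum\mathbb EX_i\succeq\mu\,\mathrm{Id}$. Then $\sum X_i\succeq(\mu/2)\,\mathrm{Id}$ with probability at least $1-de^{-\mu/(8B)}$.*

## 4 RECONSTRUCTION BY COUNTING

**Theorem 4.1.** *For $\gamma$-regular trajectories with $m$ edges, a polynomial-time decoder w.h.p. finds the positions of all letters and corners, and all $\ell_i$ and $\varphi_i$, to within $O(\delta)$. It also finds which consecutive corners turn the same way. Hence it achieves shape error $O(\delta)$.*

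We call these estimates *coarse*. The proof needs three counts. For $d\le2$, let $\Delta(d)=\int_0^d2\sqrt{4-u^2}\,du$ be the area of the symmetric difference of two unit disks with centers $d$ apart.

**Lemma 4.2.** *There is a constant $K_0$ such that the following hold w.h.p.*

1. *For every $s\in[0,L]$, there are $4\lambda s+O(D\delta)$ letters with position at most $s$.*
2. *Every subinterval of $[0,L]$ of length $h\ge K_0\varepsilon$ contains $\Theta(Dh)$ letters.*
3. *For all $s<s'$ with $s'-s\le2$, the number of indices occurring an odd number of times between ranks $4\lambda s$ and $4\lambda s'$ is $\lambda\Delta(|T(s)-T(s')|)+O(D\delta)$.*

*Proof.* The map $(s,\beta)\mapsto(s+\cos\beta,\sin\beta)$ has Jacobian $|\cos\beta|$, whose integral over $\beta$ is $4$. So a random circle crosses a piece of $T$ of length $h$ an expected $4h/A$ times. It crosses $T$ at most $2m$ times. Hoeffding's bound gives (1) and Chernoff's bound gives (2), first for endpoints on a grid of spacing $1/D$ and then for all endpoints by monotonicity.

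An index occurs an odd number of times between *positions* $s$ and $s'$ exactly when its disk contains one of $T(s),T(s')$ and not the other. This has probability $\Delta(|T(s)-T(s')|)/A$. Apply Hoeffding's bound on the grid. By (1), replacing grid positions with ranks adds or removes $O(D\delta)$ letters, and each changes the count by one. ∎

*Proof of Theorem 4.1.* Part (1) gives $L$ and the positions of the letters. Part (3) gives $|T(s)-T(s')|$ to within $O(\delta)$ whenever $|s-s'|\le2-\gamma/2$, since $\Delta'$ is bounded below on that range.

Put $h=\gamma/10$ and let $s_i$ be the position of $v_i$. By the law of cosines,
$$4h^2-|T(s+h)-T(s-h)|^2=\sum_i2(1+\cos\varphi_i)\max\{0,\;h^2-(s-s_i)^2\}.$$
This function exceeds $(1-\cos\gamma)h^2$ on well-separated intervals centered at the $s_i$. At the ends of these intervals its slope is bounded away from zero. Thresholding its estimate therefore gives each $s_i$ to within $O(\delta)$, and its value at $s_i$ gives $\varphi_i$.

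Finally, $|T(s_{i-1}-h)-T(s_i+h)|^2$ has two possible values, according to whether $v_{i-1}$ and $v_i$ turn the same way. They differ by $4h^2\sin\varphi_{i-1}\sin\varphi_i$, so the decoder can tell them apart. The lengths, angles and relative turns determine the vertices up to isometry, with Lipschitz dependence on the lengths and angles. ∎

## 5 RIGIDITY OF A CORNER

### 5.1 Circles near a corner

Place a corner $v$ at the origin, with one edge $E$ along the positive horizontal axis and the other edge $E'$ in direction $(k,\sigma)=(\cos\varphi,\sin\varphi)$. We describe points on either edge by their distance from $v$.

Consider the unit circle through points $x,y$ of $E$ whose center is above the axis. The center is
$$(\mu,b)=\Big(\tfrac{x+y}2,\ \sqrt{1-(y-x)^2/4}\Big).$$
The circle meets the line of $E'$ at the roots of
$$z^2-2Mz+xy=0,\qquad M=\mu k+b\sigma. \tag{1}$$
For small $x,y$ these roots are $\bar\tau=M+\sqrt{M^2-xy}$ and
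$$\tau(x,y,\varphi)=xy/\bar\tau .$$
At $x=y=0$ we have $\bar\tau=2\sigma$.

Fix a reference angle $\varphi_0\in(0,\pi)$ and put $z_0=\min(\gamma/2,\sin\varphi_0)$. Choose $x_0\in(0,\gamma/2)$ so small that the following hold for $\varphi$ near $\varphi_0$. Subscripts $x,y,\varphi$ denote partial derivatives.

- For complex $|x|,|y|<2x_0$, the functions $\bar\tau$, $\tau_x/y$ and $\tau_y/x$ are holomorphic with positive real part.
- For real $x,y\in(0,x_0]$, we have $\tau<z_0<\bar\tau$ and $\mu k-b\sigma<0$.

By the first property, $\tau$ is increasing in $x$ and $y$ on $(0,x_0]^2$. By the second, the mirror circle with center $(\mu,-b)$ misses $E'$. This gives the exact equation we need.

**Observation 5.1.** *If a unit circle crosses $E$ at distinct $x,y\in(0,x_0)$ and crosses $E'$ at $z\in(0,z_0)$, then $z=\tau(x,y,\varphi)$.*

### 5.2 Stability of the equation

Suppose we displace points of $E$ by a function $f$, points of $E'$ by a function $g$, and the angle by $\theta$. To first order, the equation is then violated by
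$$\mathcal L(f,g,\theta)(x,y)=\tau_xf(x)+\tau_yf(y)+\tau_\varphi\theta-g(\tau).$$

Fix $I=[a_1,a_2]\subset(0,x_0)$ with $a_1<a_2$. At $\varphi=\varphi_0$, fix a closed interval $J\subset(\tau(a_1,a_1),\tau(a_2,a_2))$ with $\tau(a_1,a_2)$ in its interior. Put
$$\Omega_\varphi=\{(x,y)\in I^2:\tau(x,y,\varphi)\in J\}.$$
By symmetry and monotonicity, $\tau(x,a_1)\le\tau(a_1,a_2)\le\tau(x,a_2)$ for $x\in I$. Hence, for $\varphi$ near $\varphi_0$, every section $\{y:(x,y)\in\Omega_\varphi\}$ with $x\in I$ is an interval of length bounded below.

**Theorem 5.2.** *There is $c>0$ such that for all $\varphi$ near $\varphi_0$, and all real $f\in L^2(I)$, $g\in L^2(J)$ and $\theta$,*
$$\iint_{\Omega_\varphi}\mathcal L(f,g,\theta)^2\,|x-y|\,dx\,dy\ \ge\ c\,(\|f\|_2^2+\|g\|_2^2+\theta^2).$$

The main step is to show that $\mathcal L$ has no kernel. We do this by following a solution to the circles through the corner, where $x=0$.

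Replace $y$ with the coordinate $\rho=y/\bar\tau(0,y,\varphi)$. Its derivative in $y$ is $\tau_{xy}(0,y,\varphi)>0$. Write
$$\tau=x\rho\,e^{-N},\qquad N=\log\frac{\bar\tau(x,y,\varphi)}{\bar\tau(0,y,\varphi)}=x\,\Phi_1(\rho,\varphi)+x^2\,\Phi_2(\rho,\varphi)+\cdots$$

**Lemma 5.3.** *With $q=1-2k\rho+\rho^2$,*
$$\Phi_1=\frac{k\,q^{3/2}}{2\sigma(1-k\rho)}.$$
*If $k=0$, then $\Phi_2=-(1+\rho^2)^2/8$.*

*Proof.* Let $\bar y=\sqrt{4-y^2}$ and $\bar\tau_0=\bar\tau(0,y,\varphi)=ky+\sigma\bar y$. Then $y=\rho\bar\tau_0$ and $\sigma\bar y=(1-k\rho)\bar\tau_0$. From $y^2+\bar y^2=4$ we get $\bar\tau_0=2\sigma/\sqrt q$. Differentiating $\bar\tau=2M-\tau$ at $x=0$ gives
$$\bar\tau_x=k+\frac{\sigma y}{\bar y}-\rho=k-\rho+\frac{\sigma^2\rho}{1-k\rho}=\frac{kq}{1-k\rho}.$$
Dividing by $\bar\tau_0$ gives $\Phi_1$.

If $k=0$, then (1) gives $\tau^2+\bar\tau^2=4-x^2-y^2$. So $\bar\tau^2=\bar\tau_0^2-qx^2+O(x^3)$ with $\bar\tau_0^2=4/q$, and $N=-q^2x^2/8+O(x^3)$. ∎

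**Lemma 5.4.** *Let $\varphi=\varphi_0$. If $\mathcal L(f,g,\theta)=0$ almost everywhere on $\Omega_\varphi$, then $f=0$, $g=0$ and $\theta=0$.*

*Proof.* **Smoothness.** Every interior point of $I$ is the first coordinate of an interior point of $\Omega_\varphi$. Near such a point, multiply the equation by a smooth nonnegative bump in $y$ and integrate over $y$. The substitution $z=\tau(x,y)$ shows that the term containing $g$ is smooth in $x$. The terms containing $f(y)$ and $\theta$ are also smooth, and $f(x)$ has a smooth positive coefficient. So $f$ is smooth inside $I$, after a change on a null set. The equation then makes $g$ smooth inside $J$.

**Continuation to the corner.** The operator $\tau_x^{-1}\partial_x-\tau_y^{-1}\partial_y$ annihilates $g(\tau)$. Applying it gives
$$f'(x)-f'(y)+\Lambda_xf(x)+\Lambda_yf(y)+\Lambda_\varphi\theta=0,\qquad\Lambda=\log(\tau_x/\tau_y). \tag{2}$$
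Here $\Lambda$ is $\log y-\log x$ plus a holomorphic function. Put $F(x)=f(x)/x$. For fixed $y$, equation (2) has the form
$$F'+\alpha(x)F=\beta(x)/x,$$
with $\alpha,\beta$ holomorphic on $|x|<2x_0$. Thus $f$ is real analytic inside $I$. Solving this equation for one $y$ extends $f$ analytically to $(0,x_0)$, with
$$F(x)=F_0(x)+F_1(x)\log x,\qquad F_1(x)=\beta(0)\exp\Big(-\int_0^x\alpha\Big),$$
and $F_0$ holomorphic. In particular, $F_1(0)=0$ implies $F_1\equiv0$.

By analyticity, (2) holds on all of $(0,x_0)^2$. So $\tau_xf(x)+\tau_yf(y)+\tau_\varphi\theta$ is constant along the level curves of $\tau$ in this square, which are connected by monotonicity. Therefore $g$ extends so that $\mathcal L=0$ on the whole square.

Divide by $\tau$ and use the coordinates $(x,\rho,\varphi)$. With $G(z)=g(z)/z$, the equation becomes
$$F(x)(1-xN_x)+H(\rho)(1-\rho N_\rho)-\theta N_\varphi=G(\tau), \tag{3}$$
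where $H=f(y)\,\partial_y\log\rho+\theta\,\partial_\varphi\log\rho$ is computed with $\rho$ as a function of $(y,\varphi)$. For fixed $\rho$, the function $\tau$ is a holomorphic coordinate near $x=0$. Hence $G(z)=G_0(z)+G_1(z)\log z$ with $G_0,G_1$ holomorphic near $0$.

**The logarithms vanish.** Since $\log x$ is not meromorphic at $0$, its coefficients on the two sides of (3) agree:
$$F_1(x)(1-xN_x)=G_1(\tau).$$
Let $n=1$ if $k\ne0$, and $n=2$ if $k=0$. Then $N=x^n\Phi_n+O(x^{n+1})$ and $\tau=x\rho+O(x^{n+1})$. Comparing coefficients of $x^n$ shows that $F_1(0)\Phi_n$ is a linear combination of $1$ and $\rho^n$. By Lemma 5.3, $\Phi_n$ is not such a combination. So $F_1\equiv0$ and $G_1\equiv0$, and $F,G$ are holomorphic at $0$.

**The remaining parameters vanish.** At $x=0$, equation (3) says that $H$ is a real constant $\kappa$. The coefficient of $x$ then shows that
$$S=F(0)\Phi_1+\kappa\rho\,\partial_\rho\Phi_1+\theta\,\partial_\varphi\Phi_1$$
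is a polynomial in $\rho$ of degree at most one.

Suppose $k\neq0$. Logarithmic differentiation gives
$$\frac S{\Phi_1}=\frac{3\rho\,(\kappa(\rho-k)+\theta\sigma)}{q}+P(\rho),$$
where $P$ is rational with no finite pole other than $1/k$. The roots $k\pm i\sigma$ of $q$ are simple, so $\Phi_1$ is not rational. Hence the right side vanishes identically. Its residue at $k+i\sigma$ gives $i\kappa+\theta=0$, so $\kappa=\theta=0$.

Suppose $k=0$. Then $S=-\theta(1+\rho^2)^{3/2}/2$, so $\theta=0$. The coefficient of $x^2$ in (3) now shows that $2F(0)\Phi_2+\kappa\rho\,\partial_\rho\Phi_2$ is a combination of $1$ and $\rho^2$. Its $\rho^4$ term gives $2F(0)+4\kappa=0$. Letting $y\to0$ in $\kappa=F(y)\,y\,\partial_y\log\rho$ gives $\kappa=F(0)$. So $\kappa=0$.

In both cases $H=0$ and $\theta=0$. The definition of $H$ gives $f=0$, and then $g=0$. ∎

*Proof of Theorem 5.2.* The left side is a bounded nonnegative quadratic form on $L^2(I)\oplus L^2(J)\oplus\mathbb R$. Expand the square.

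The terms in $f(x)^2$, $f(y)^2$ and $g(\tau)^2$ give multiplication operators with continuous positive multipliers. For $f$, positivity follows from the lower bound on the sections of $\Omega_\varphi$. For $g$, it holds because each level curve $\tau=z\in J$ has positive length in $I^2$ and meets the diagonal only once.

The products $f(x)f(y)$, $f(x)g(\tau)$ and $f(y)g(\tau)$ give integral operators with bounded kernels, after taking $\tau$ as a variable where needed. The terms containing $\theta$ have finite rank.

Adding and subtracting $\theta^2$, we see that the form is given by a positive invertible operator plus a compact one. If $0$ were in its spectrum at $\varphi_0$, it would therefore be an eigenvalue, contrary to Lemma 5.4. This proves the inequality at $\varphi_0$.

As $\varphi\to\varphi_0$, the multipliers converge uniformly, and the kernels converge boundedly almost everywhere. So the operators converge in norm, and the inequality holds near $\varphi_0$ with half the constant. ∎

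## 6 RECONSTRUCTION AT THE OPTIMAL RATE

**Theorem 6.1.** *Fix $m\ge2$, $\gamma>0$, $\nu\ge1$ and $A$. There are a constant $C$ and a polynomial-time decoder with the following property. For all large $D$ and every $\gamma$-covered trajectory $T$ with $m$ edges, the decoder's output $\hat T$ satisfies*
$$F^*(T,\hat T)\le C\,\frac{\log D}{D}$$
*with probability at least $1-D^{-\nu}$.*

We treat one corner at a time, with the notation of Section 5 and with $\varphi$ near $\varphi_0$. We first locate the letters in $I$ and $J$ accurately on average. We then obtain uniform accuracy on a small interval, and spread it to the full reach of the corner.

### 6.1 A linear program

The *first half* consists of the disks with index at most $D/2$. Their letters form an ordered sketch of their own. In Lemmas 6.2 and 6.4, ranks and coarse estimates are computed from that sketch alone. A second-half letter inherits the coarse estimate of the preceding first-half letter.

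**Lemma 6.2.** *From the first half one can compute, in polynomial time, an angle $\psi$ and values attached to the gaps between consecutive letters, with the following property. Regard these values as step functions $X$ on $I$ and $Z$ on $J$. W.h.p., $X(x)-x$ and $Z(z)-z$ are uniformly $O(\delta)$, and*
$$|\psi-\varphi|^2+\int_I(X(x)-x)^2dx+\int_J(Z(z)-z)^2dz=O(\varepsilon^2).$$

*Proof.* Take closed intervals $I^+\subset(0,x_0)$ and $J^+\subset(0,z_0)$ containing $I$ and $J$ in their interiors. Keep the letters whose coarse distance from $v$ lies in $I^+$ on $E$, or in $J^+$ on $E'$. Write $x_j$ and $\hat x_j$ for the true and coarse distances of letter $j$, and $\hat\varphi$ for the coarse angle.

Introduce a variable $\xi_j$ for each kept letter and a variable $\psi$. Impose these constraints:

1. $|\xi_j-\hat x_j|\le C_1\delta$ and $|\psi-\hat\varphi|\le C_1\delta$.
2. $|\xi_i-\xi_j|\le C_2\varepsilon$ for letters on the same edge whose ranks differ by at most $\log D$.
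3. $|\xi_l-\tau^{\rm lin}(\xi_i,\xi_j,\psi)|\le C_3\varepsilon$ whenever one disk has distinct kept letters $i,j$ on $E$ and a kept letter $l$ on $E'$. Here $\tau^{\rm lin}$ is the first-order Taylor polynomial of $\tau$ at $(\hat x_i,\hat x_j,\hat\varphi)$.

For suitable constants the true values are feasible w.h.p., by Theorem 4.1, Lemma 4.2(2), Observation 5.1 and the identity $\delta^2=\varepsilon$. The tolerances also absorb rounding to $O(\log D)$ bits. The decoder finds any feasible solution.

Put $e_j=\xi_j-x_j$ and $\theta=\psi-\varphi$. These are $O(\delta)$, so the third constraint gives
$$\tau_xe_i+\tau_ye_j+\tau_\varphi\theta-e_l=O(\varepsilon), \tag{4}$$
with the derivatives taken at the true values.

For the analysis, divide $I$ and $J$ into deterministic bins of length between $K\varepsilon$ and $2K\varepsilon$, for a large constant $K$. By Lemma 4.2(2) and the second constraint, every bin contains a letter, and $e_j$ varies by $O(K\varepsilon)$ within a bin. Define step functions $f$ on $I$ and $g$ on $J$ by choosing one value $e_j$ in each bin.

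Call a disk *useful* if its center is above the axis and its circle crosses $E$ at points $x<y$ with $(x,y)\in\Omega_\varphi$. Every useful first-half disk appears in the third constraint. By (4),
$$\sum_{\text{useful}}\mathcal L(f,g,\theta)(x,y)^2=O(DK^2\varepsilon^2). \tag{5}$$

Now consider the space of all triples $(f,g,\theta)$ with $f,g$ constant on bins, with the norm of Theorem 5.2. It has dimension $O(1/\varepsilon)$. Each disk independently contributes a positive semidefinite form to the left side of (5), of norm $O(1/(K\varepsilon))$. The map $(x,y)\mapsto(\mu,b)$ has Jacobian $|x-y|/(4b)$. By Theorem 5.2, the expected sum therefore has least eigenvalue $\Omega(D)$.

Theorem 3.4 shows that, except with probability $O(1/\varepsilon)\,e^{-\Omega(K\log D)}$, the sum is $\Omega(D)(\|f\|_2^2+\|g\|_2^2+\theta^2)$ for all such triples simultaneously. Fix $K$ large. Then (5) gives $\|f\|_2^2+\|g\|_2^2+\theta^2=O(\varepsilon^2)$.

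Attach to each gap the value $\xi_j$ at its end nearer to $v$. Then $X(x)-x=f(x)+O(\varepsilon)$ and $Z(z)-z=g(z)+O(\varepsilon)$, as required. ∎

### 6.2 Spreading the accuracy

Fix $\eta=\gamma/4$.

**Definition 6.3 (Readable distance).** A number $x>0$ is *readable on $E$* if there are neighborhoods of $x$ and $\varphi_0$, and a polynomial-time procedure, with the following guarantee. Whenever $T$ is $\gamma$-regular and $\varphi$ lies in the neighborhood of $\varphi_0$, the procedure w.h.p. finds, to within $O(\varepsilon)$, the distance from $v$ of every letter on $E$ that lies in the neighborhood of $x$ and is at least $\eta$ along $T$ from all other corners. Readability on $E'$ is defined in the same way.

The readable numbers form an open set.

**Lemma 6.4.** *Some number in $(0,x_0)$ is readable on $E$.*

*Proof.* Choose disjoint closed intervals $W,W'$ in the interior of $I$ such that $\tau(W\times W')$ lies in the interior of $J$. Condition on a first half for which Lemmas 4.2 and 6.2 hold. Cut $E$ at every $\lceil K\log D\rceil$-th first-half letter. For large $K$ the resulting blocks have length $\Theta(K\varepsilon)$.

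Consider a block $B$ meeting $W$. Select the second-half disks that have a letter in $B$, a letter on $E$ with coarse distance in $W'$, and a letter on $E'$ with coarse distance in $J^+$. These are exactly the circles centered above the axis with $(x,y)\in B\times W''$. Here $W''$ is an interval, determined by the first half, whose ends are within $O(\delta)$ of those of $W'$.

The Jacobian $|x-y|/(4b)$ is bounded above and below on $B\times W''$. So w.h.p. $\Omega(K\log D)$ disks are selected. Given their number, they are independent, and both $y$ and $z=\tau(x,y,\varphi)$ have bounded densities.

For each selected disk, solve $\tau(\tilde x,X(y),\psi)=Z(z)$ for $\tilde x$. The decoder can read $X(y)$ and $Z(z)$ from the order of the letters. Since $\tau_x$ is bounded below,
$$|\tilde x-x|=O\big(\varepsilon+|X(y)-y|+|Z(z)-z|\big).$$
By Lemma 6.2 and Markov's inequality, this is $O(\varepsilon)$ with probability at least $3/4$. For large $K$, the median of the values $\tilde x$ is thus within $O(\varepsilon)$ of every point of $B$, w.h.p. for all such blocks at once. ∎

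**Lemma 6.5.** *At angle $\varphi_0$, suppose a unit circle crosses the open rays of $E$ and $E'$ transversally at three distinct points. If two of them are readable and at distance less than $\gamma/2$ from $v$, then the third is readable.*

*Proof.* Let the three distances be $d_1,d_2,d_3$. The first two points are not antipodal, so locally they determine the center smoothly. By transversality, $d_3=\zeta(d_1,d_2,\varphi)$ for a smooth function $\zeta$ near this configuration. Three points determine a circle, so there are small windows $W_1,W_2,W_3$ around the points such that every unit circle crossing all three obeys this relation. Take $W_1,W_2$ inside the neighborhoods given by readability. They lie on the actual edges, which have length at least $\gamma$.

Choose a small ball $U$ around the given center, so that circles centered in $U$ cross the middle thirds of all three windows. The third crossing has nonzero gradient as a function of the center. Hence, for $d$ near $d_3$, the centers in $U$ whose third crossing lies in $[d-K\varepsilon,d]$ have area $\Omega(K\varepsilon)$. For large $K$, w.h.p. each of these sets contains a center, by a union bound over a grid of intervals of half the length.

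Given a target letter near $d_3$, search the letters within $O(\log D)$ ranks of it. Look for one whose disk also has letters with coarse distances in the middle halves of $W_1$ and $W_2$. By the previous paragraph and Lemma 4.2(2), the search succeeds. Any letter it finds is within $O(\varepsilon)$ of the target, and so lies on the same edge. Apply $\zeta$ to the accurate distances of the other two letters and to $\psi$. The error is $O(\varepsilon)$. ∎

**Lemma 6.6.** *Every number in $(0,R(\varphi_0))$ is readable on both edges.*

*Proof.* By Lemma 6.4 there is a maximal interval $(u,u')\subset(0,x_0)$ of numbers readable on $E$. Every $z$ strictly between $\tau(u,u)$ and $\tau(u',u')$ equals $\tau(x,y)$ for some $u<x<y<u'$. By Lemma 6.5, it is readable on $E'$.

If $u'<x_0$, choose $x\in(u,u')$. Both $x$ and $\tau(x,u')$ are readable, so $u'$ is readable, contradicting maximality. The same argument excludes $u>0$. Thus all of $(0,x_0)$ is readable on $E$, and all small positive numbers are readable on $E'$.

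Now let $x_0\le y<R(\varphi_0)$. At $x=0$ we have $2M=ky+\sigma\sqrt{4-y^2}$, which is positive by the definition of reach. For small $x>0$, equation (1) therefore has a small positive simple root. This root and $x$ are readable, so $y$ is readable by Lemma 6.5. Exchanging the two edges completes the proof. ∎

### 6.3 Assembling the trajectory

*Proof of Theorem 6.1.* For each $\varphi_0$, finitely many of the neighborhoods from Lemma 6.6 cover $[\eta,R(\varphi_0)-\eta/2]$. Their procedures all work on a common neighborhood of $\varphi_0$, which we shrink until $|R(\varphi)-R(\varphi_0)|<\eta/2$ on it. Finitely many of these neighborhoods cover $[\gamma,\pi-\gamma]$. The decoder stores this finite list of procedures, and for large $D$ the coarse estimates tell it which ones apply.

So at each corner $v_i$, the decoder obtains $\varphi_i$ to within $O(\varepsilon)$. It obtains the same accuracy for the distance from $v_i$ of any letter on an adjacent edge, provided this distance is at most $R_i-\eta$ and the letter is at least $\eta$ along $T$ from every corner.

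On an edge joining two corners, the points within the reach of both form an interval of length
$$\min\{\ell_i,\ R_{i-1},\ R_i,\ R_{i-1}+R_i-\ell_i\}\ \ge\ \gamma.$$
Use the coarse estimates to choose a letter near its midpoint. Adding its distances from the two corners gives $\ell_i$ to within $O(\varepsilon)$.

The first letter of the sketch is within $O(\varepsilon)$ of $v_0$. Since $\ell_1\le R_1-\gamma$, its distance from $v_1$ is available and gives $\ell_1$. The last edge is symmetric.

All lengths and angles are now known to within $O(\varepsilon)$, and Theorem 4.1 gives the relative turns. After one isometry, each vertex of the resulting polygonal curve is within $O(\varepsilon)$ of the corresponding vertex of $T$. ∎

## 7 LOWER BOUNDS

Let $T_h$ be obtained from $T$ by lengthening its first or last edge by a small amount $h$. Then $F^*(T,T_h)\ge h/2$. Indeed, a cheaper traversal cannot pair one vertex with two consecutive vertices. It must therefore pair the vertices in order, which forces corresponding edge lengths to differ by less than $h$. So no output has error below $h/4$ for both trajectories.

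### 7.1 Known disks

**Theorem 7.1.** *Fix any $T$, and let $h=A\log D/(16D)$. For large $D$, every decoder, even one given the centers, has error at least $h/4$ with probability at least $D^{-1/2}/2$ on one of $T$ and $T_h$.*

*Proof.* With probability at least $(1-4h/A)^D\ge D^{-1/2}$, no circle crosses the added segment. The decoder's two inputs are then identical. ∎

This is the usual resolution limit for proximity sensors [10], in high-probability form. Taking $T$ covered with margin larger than $\gamma$ shows that the rate in Theorem 6.1 is optimal.

### 7.2 Beyond the reach of a corner

**Theorem 7.2.** *Let $T$ have two edges, of lengths $\ell$ and $\ell'$, meeting at angle $\varphi$. Suppose $\ell+\ell'<2$ and $\ell>R(\varphi)$, and let $T_h$ lengthen the edge of length $\ell$. There is $c>0$, depending on $T$ and $A$, such that for $h=c/\sqrt D$ and large $D$, every decoder has error at least $h/4$ with probability at least $1/3$ on one of $T$ and $T_h$.*

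*Proof.* We stretch the edge and move the centers so that the sketch does not change.

Use the coordinates of Section 5.1, with $E$ the edge of length $\ell$. The hypotheses give $k<0$ and $\ell>2\sigma$. Choose $x_1\in(2\sigma,\ell)$ and a smooth nondecreasing function $\chi$ that is $0$ up to $x_1$ and $1$ from $\ell$ on. At time $t$, move the point $x$ of $E$ to $x+t\chi(x)$, leaving $E'$ fixed. This produces $T_t$. The velocity at location $x$ is a smooth function $U_t(x)$ that vanishes for $x\le x_1$.

Fix $a\in(0,1/4)$ with $\ell+\ell'+a<2$, and let $0\le t\le a$. Write $\mathbf U_t$ for the velocity field on the curve $T_a$, equal to $(U_t,0)$ on the axis and zero on $E'$. We construct a uniformly Lipschitz field $V_t$ on the plane such that
$$\langle V_t(o)-\mathbf U_t(p),\,p-o\rangle=0\quad\text{whenever }p\in T_a\text{ and }|p-o|=1. \tag{6}$$
These conditions are affine in $V_t(o)$. So it suffices to solve them near each center $o=(\mu,b)$ and combine the solutions by a partition of unity. Let $Y=[x_1,\ell+a]\times\{0\}$, $w=\sqrt{\max(0,1-b^2)}$ and $x_\pm=\mu\pm w$.

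*The circle misses $Y$.* Take $V_t=0$ nearby.

*The circle meets $Y$ and misses the closed edge $E'$.* If $b\ne0$, take
$$V_t=\Big(\frac{U_t(x_+)+U_t(x_-)}2,\ -\frac{w\,(U_t(x_+)-U_t(x_-))}{2b}\Big).$$
This satisfies (6). Both numerators have bounded derivatives in $\mu$ and $w^2$, so it is Lipschitz. If $b=0$, only one of $x_\pm$ lies on $T_a$, since they are $2$ apart. Take $V_t=(U_t(x_\pm),0)$ for that one.

*The circle meets both $Y$ and $E'$.* Here $x_+>2\sigma$. Let $z_-\le z_+$ be the roots of (1), so that $z_-z_+=x_-x_+$. We claim that $x_-\le0$ and $z_-<0\le z_+$.

This is clear if $x_-<0$. If $x_-\ge0$, then $\mu>\sigma$. Were $M\ge0$, we would get $b>|k|$, and the distance from $o$ to the line of $E'$ would be $\mu\sigma+b|k|>1$. So $M<0$. The roots then have negative sum and nonnegative product, and one is nonnegative. Hence $z_-<0=z_+=x_-$, proving the claim.

All four roots are therefore simple, and for nearby centers $x_-$ and $z_+$ have opposite signs or both vanish. Nearby circles meet the two rays in exactly two points,
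$$p=(x_+,0),\qquad p'=\max(x_-,0)\,(1,0)+\max(z_+,0)\,(k,\sigma),$$
both Lipschitz in $o$. They are distinct, and they are not antipodal because $T_a$ has length below $2$. So the two equations (6) at $p$ and $p'$ have a Lipschitz solution.

This constructs $V_t$, with support inside the map. Let the centers flow along it. For a moving point $p$ and a moving center $o$, put $d=|p-o|^2-1$. Its time derivative is Lipschitz in $o$ and, by (6), vanishes when $d=0$. Thus $|d'|=O(|d|)$, and by Gronwall's inequality $d$ vanishes either always or never. The motion preserves the order of points along the trajectory. So the sketch of $T_h$ with the moved centers equals the sketch of $T$ with the original centers.

The time-$h$ flow and its inverse have Lipschitz constant $1+O(h)$. Each moved center therefore has density $(1+O(h))/A$ on the map, and squared Hellinger distance $O(h^2)$ from uniform. For $D$ independent centers the total variation distance is $O(h\sqrt D)$. For small $c$, the laws of $OS(T)$ and $OS(T_h)$ are thus within total variation distance $1/3$, and the two success probabilities sum to at most $4/3$. ∎

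### 7.3 Long edges

**Observation 7.3.** *For every $\ell>2$, the two non-congruent trajectories $(0,1),(0,0),(\ell,0),(\ell,\pm1)$ have identically distributed sketches.*

To see this, consider the centers that have abscissa greater than $\ell/2$ and lie within distance $1$ of either trajectory. Reflect them in the horizontal axis. This preserves the uniform distribution. The reflected circles miss the first edge and keep their crossings with the second, and no other circle meets the third. So the reflection exchanges the two sketches. For $\ell<4$, every edge is still shorter than the sum of the reaches of its ends, so the bound $2$ on edge lengths cannot be dropped from Theorem 6.1.

## 8 CONCLUSION

For covered trajectories, hiding the disks of an ordered sketch does not change the rate at which the shape can be recovered. For two-edge trajectories shorter than the disk diameter, the exponent drops from $1$ to $1/2$ as an edge passes the reach of the corner.

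Our constants come from compactness and we report no experiments, so the results give no numerical guarantee for the 50 disks used in [1]. With more edges, distant parts of a trajectory can supply further triple crossings, and we have not shown that the covering condition is necessary. The exact condition in that case, and the dependence of the constant on $m$, remain open.
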